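\documentclass[reqno,a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\W}{\mathcal W}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\co}{co}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Lipschitz bounds for the Wasserstein projections]{Wasserstein projections in the convex order: the exact modulus on the line and Lipschitz continuity in higher dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jourdain, Margheriti and Pammer proved that, on the line, the two Wasserstein projections in the convex order are Lipschitz continuous with constants $2$ and $1$. We compute their exact joint modulus of continuity for every index $p\in[1,\infty)$, and show that no other way of restoring the convex order by moving one of the two measures has a smaller one. In particular, the factor $2$ is replaced by Franchetti's constant, which is smaller for every $p>1$. In arbitrary dimension, where the available estimates for non-ordered pairs are of H\"older type, we prove that both quadratic projections are Lipschitz continuous at every pair of densities comparable to $(1+|x|)^{-k}$, $k>d+2$. This rests on a global $C^{1,1}$ estimate for the dual potential.
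\end{abstract}
\maketitle

\section{Introduction and main results}

Let $\cP_p(\R^d)$, $p\in[1,\infty)$, be the space of probability measures with finite $p$-th moment, equipped with the Wasserstein distance $\W_p$. We write $\mu(f):=\int f\,d\mu$, and $\mu\le_c\nu$ if $\mu(f)\le\nu(f)$ for all convex $f\colon\R^d\to\R$. This order is easily lost when $\mu$ and $\nu$ are approximated. To recover it, Alfonsi, Corbetta and Jourdain \cite{ACJ} proposed the projections
\begin{align*}
\I_p(\mu,\nu)&:=\arg\min\{\W_p(\mu,\eta):\eta\le_c\nu\},\\
\J_p(\mu,\nu)&:=\arg\min\{\W_p(\eta,\nu):\mu\le_c\eta\}.
\end{align*}
The first minimizer is unique when $p>1$. When $d=1$ there are minimizers $\I,\J$ that do not depend on $p$, see \eqref{eq:quantile}. Jourdain, Margheriti and Pammer \cite[Theorem 1.1]{JMP} proved that if $\mu,\nu,\mu',\nu'\in\cP_p(\R)$ satisfy
\begin{equation}\label{eq:st}
\W_p(\mu,\mu')\le s\quad\text{and}\quad\W_p(\nu,\nu')\le t,
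\end{equation}
then
\begin{equation}\label{eq:JMP}
\W_p(\I(\mu,\nu),\I(\mu',\nu'))\le 2s+t,\qquad
\W_p(\J(\mu,\nu),\J(\mu',\nu'))\le s+2t.
\end{equation}
They showed that each constant is sharp for $p=1$, and asked about dimensions $d>1$.

Our first result is the optimal form of \eqref{eq:JMP}. For $s,t\ge0$ set $\omega_1(s,t):=2s+t$. For $p>1$, with $q:=p/(p-1)$ and $r_\alpha:=(\alpha^{1-q}+(1-\alpha)^{1-q})^{1/q}$, set
\begin{equation}\label{eq:omega}
\omega_p(s,t):=\sup_{0<\alpha<1}\Big(\alpha\,|t+(1-\alpha)r_\alpha s|^p+(1-\alpha)\,|t-\alpha r_\alpha s|^p\Big)^{1/p}.
\end{equation}

\begin{theorem}[Exact modulus on the line]\label{thm:line}
Let $d=1$, $p\in[1,\infty)$ and $s,t\ge0$.
\begin{enumerate}
\item[(a)] Under \eqref{eq:st},
\begin{align}
\W_p(\I(\mu,\nu),\I(\mu',\nu'))&\le\omega_p(s,t),\label{eq:I}\\
\W_p(\J(\mu,\nu),\J(\mu',\nu'))&\le\omega_p(t,s).\label{eq:J}
\end{align}
\item[(b)] Let $\mathcal R,\mathcal S\colon\cP_p(\R)^2\to\cP_p(\R)$ be any maps such that $\mathcal R(\mu',\nu')\le_c\nu'$ and $\mu'\le_c\mathcal S(\mu',\nu')$ for all $\mu',\nu'$. Then
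\[
\sup\W_p(\mu,\mathcal R(\mu',\nu'))\ge\omega_p(s,t),\qquad
\sup\W_p(\nu,\mathcal S(\mu',\nu'))\ge\omega_p(t,s),
\]
where the suprema run over the quadruples satisfying \eqref{eq:st} and $\mu\le_c\nu$.
\end{enumerate}
\end{theorem}

Since $\I(\mu,\nu)=\mu$ and $\J(\mu,\nu)=\nu$ when $\mu\le_c\nu$, part (b) shows that \eqref{eq:I} and \eqref{eq:J} are sharp for all $p,s,t$. It also shows that no other rule which moves only one measure and leaves ordered pairs unchanged is more stable. This includes every other selection of minimizers for $p=1$.

Our second result extends the Lipschitz property to every dimension, at a dense set of pairs. Put $\langle x\rangle:=1+|x|$. For $k>d+2$ and $\Lambda\ge1$, let $\mathcal Q_{k,\Lambda}\subset\cP_2(\R^d)$ consist of the probability measures with a density between $\Lambda^{-1}\langle x\rangle^{-k}$ and $\Lambda\langle x\rangle^{-k}$.

\begin{theorem}[Lipschitz continuity in every dimension]\label{thm:dim}
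There is $K=K(d,k,\Lambda)<\infty$ such that, for all $\mu,\nu\in\mathcal Q_{k,\Lambda}$, all $\mu',\nu'\in\cP_2(\R^d)$ and every choice of the minimizers $\J_2$,
\begin{align}
\W_2^2(\I_2(\mu,\nu),\I_2(\mu',\nu'))&\le\W_2^2(\mu,\mu')+K\,\W_2^2(\nu,\nu'),\label{eq:Id}\\
\W_2(\J_2(\mu,\nu),\J_2(\mu',\nu'))&\le2\sqrt K\,\W_2(\mu,\mu')+2K\,\W_2(\nu,\nu').\label{eq:Jd}
\end{align}
\end{theorem}

The measures $\mu,\nu$ need not be ordered and their densities need not be continuous, while $\mu',\nu'$ are arbitrary and may be empirical measures. The union $\bigcup_\Lambda\mathcal Q_{k,\Lambda}$ contains the non-degenerate Student laws with $k-d$ degrees of freedom. It also contains their proper mixtures with any bounded, compactly supported density, so it is dense in $\cP_2(\R^d)$.

\subsection{Discussion on earlier stability results}
For $p=2$, Alfonsi and Jourdain \cite[Propositions 2.2 and 2.9]{AJ} and, independently, Kim, Kim and Natale \cite[Lemma 2 and Proposition 4]{KKN} proved in every dimension that $\I_2$ is non-expansive in $\mu$ and locally $\frac12$-H\"older in $\nu$; see also \cite{DFN}. On the line they deduced the bound $s+t$ for $\I$ when $p=2$. To our knowledge, \eqref{eq:JMP} had not been improved for $\J$, nor for any $p\ne2$. For $\J_2$ in higher dimension, \cite[Proposition 5]{KKN} gives the exponents $\frac16$ in $\mu$ and $\frac1{12}$ in $\nu$, when $\nu$ has a density bounded above and below on a compact convex support and $\nu'$ is absolutely continuous. Joint Lipschitz estimates for $d>1$ were known at ordered pairs $\mu\le_c\nu$, where the bounds \eqref{eq:JMP} hold by \cite[Propositions 3.1 and 4.3]{ACJ}. Our method also gives the optimal form of the first of these.

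\begin{proposition}\label{prop:ordered}
Let $p>1$ and let $\mu,\nu,\mu',\nu'\in\cP_p(\R^d)$ satisfy \eqref{eq:st} and $\mu\le_c\nu$. Then $\W_p(\mu,\I_p(\mu',\nu'))\le\omega_p(s,t)$.
\end{proposition}

\subsection{The modulus in dimension one}
Let $F_\mu^{-1}$ be the quantile function of $\mu$, so that $\W_p(\mu,\nu)=\|F_\mu^{-1}-F_\nu^{-1}\|_p$. For $z\in L^1(0,1)$, let $Pz$ be the left derivative of the convex hull $\co(G)$ of $G(u):=\int_0^uz$. By \cite[Theorem 2.6 and Proposition 4.2]{ACJ},
\begin{equation}\label{eq:quantile}
F^{-1}_{\I(\mu,\nu)}=F_\mu^{-1}-Pz,\qquad F^{-1}_{\J(\mu,\nu)}=F_\nu^{-1}+Pz,\qquad z:=F_\mu^{-1}-F_\nu^{-1}.
\end{equation}
For this $z$, we have $\mu\le_c\nu$ if and only if $G\ge0$ and $G(1)=0$, see \cite[Theorem 3.A.5]{SS}.

\begin{example}
Formula \eqref{eq:omega} gives $\omega_2(s,t)=\sqrt{s^2+t^2}$. Thus both $\I$ and $\J$ are non-expansive for the Euclidean product metric on $\cP_2(\R)^2$. The previous bounds were $s+t$ and $s+2t$. As $\I$ is unchanged when $\mu$ is translated, one may, as in \cite{AJ}, centre $\mu$ and $\mu'$ before applying \eqref{eq:I}.\hfill$\Diamond$
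\end{example}

\begin{example}
For $p>1$ we have $\omega_p(0,t)=t$ and $\omega_p(s,0)=C_ps$, where
\[
C_p:=\sup_{0<\alpha<1}\big(\alpha^{p-1}+(1-\alpha)^{p-1}\big)^{1/p}\big(\alpha^{q-1}+(1-\alpha)^{q-1}\big)^{1/q}.
\]
By Minkowski's inequality, $\omega_p(s,t)\le C_ps+t$. The optimal linear bounds in \eqref{eq:JMP} are therefore $C_ps+t$ and $s+C_pt$. Franchetti \cite{Fr} identified $C_p$ as the norm of $X\mapsto X-\E X$ on $L^p(0,1)$. One has $C_p\le2^{|1-2/p|}<2$, $C_3=1.0957\ldots$ and $C_4=1.2115\ldots$, see \cite{ShSh}.\hfill$\Diamond$
\end{example}

Proposition \ref{prop:omega} below is a two-parameter extension of Franchetti's formula. For $t=0$, a proof by reduction to two-point laws was given by M\'ori \cite{Mo}. The change of density in Lemma \ref{lem:halfspace} is used in this context in \cite[proof of Theorem 3.4]{ShSh}. Lemma \ref{lem:iso} is a variant of classical inequalities for isotonic regression \cite{RWD}, and the averaging over permutations behind Theorem \ref{thm:line}(b) is borrowed from the theory of minimal linear projections.

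\subsection{On dual potentials in higher dimension}\label{sec:pot}
For a proper, lower semicontinuous, convex $f\colon\R^d\to\R\cup\{+\infty\}$, let
\[
g(x):=\min_y\big\{f(y)+\tfrac12|x-y|^2\big\},
\]
and let $T(x)$ be the unique minimizer. Recall that $g$ is convex, that $\nabla g$ is $1$-Lipschitz, and that $\nabla g(x)=x-T(x)\in\partial f(T(x))$. We call $f$ a \emph{potential} of $(\mu,\nu)$ if it is $\nu$-integrable and
\begin{equation}\label{eq:dual}
\mu(g)-\nu(f)=\tfrac12\W_2^2(\mu,\I_2(\mu,\nu)).
\end{equation}
Gozlan and Juillet \cite{GJ} proved that every pair in $\cP_2(\R^d)^2$ has a potential.

We show that \eqref{eq:Id} and \eqref{eq:Jd} hold with $K=1+L$ whenever $\nabla f$ is $L$-Lipschitz, and then that this regularity holds on $\mathcal Q_{k,\Lambda}$. The first step follows a principle known for Brenier maps, namely that regularity of one of the two potentials yields stability \cite{Gi,MBNW}. The second is inspired by the tilted sections of Caffarelli and Lions for variational problems with a convexity constraint, as presented in \cite{MRZ}. The factor $\sqrt{1+L}$ in the resulting bound on $\I_2$ has the right order.

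\begin{example}
In $\R^2$, let $\mu,\nu,\nu'$ be uniform on $\{\pm x\}$, $\{\pm y\}$, $\{\pm y'\}$, where $x=(1,0)$, $y=(2\varepsilon^2,\varepsilon)$, $y'=(0,\varepsilon)$ and $0<\varepsilon<\frac12$. With $\xi:=x-y$ we have $\xi\cdot y=\varepsilon^2(1-4\varepsilon^2)>0$. The points of $[-y,y]$ and $[-y',y']$ nearest to $x$ are $y$ and $0$, so $\I_2(\mu,\nu)=\nu$ and $\I_2(\mu,\nu')=\delta_0$. For $f(w):=(\xi\cdot w)^2/(2\xi\cdot y)$ we have $T(\pm x)=\pm y$. Hence $f$ is a potential of $(\mu,\nu)$, with $L\sim\varepsilon^{-2}$ as $\varepsilon\to0$. Finally, $\W_2(\nu,\delta_0)/\W_2(\nu,\nu')\ge1/(2\varepsilon)\sim\sqrt L/2$.\hfill$\Diamond$
\end{example}

Some restriction on $(\mu,\nu)$ is thus needed in Theorem \ref{thm:dim}. We do not claim that ours is the weakest one: the regularity proof does not cover Gaussian tails or compact supports.

\section{Proof of Theorem \ref{thm:line}}

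For $p>1$ put $\psi(x):=|x|^{p-2}x$, with $\psi(0):=0$. We use the following three statements, which are proved at the end of the section.

\begin{proposition}\label{prop:omega}
For $p\in[1,\infty)$ and $s,t\ge0$,
\begin{equation}\label{eq:var}
\omega_p(s,t)=\sup\{\|X-\E X+t\|_p: X\text{ a real random variable},\ \|X\|_p\le s\}.
\end{equation}
\end{proposition}

\begin{lemma}\label{lem:halfspace}
Let $p>1$, $s,t\ge0$, and let $A,D$ be $\R^d$-valued random variables in $L^p$ with
\[
\|A\|_p\le s\quad\text{and}\quad\E[\psi(D)\cdot(A+D)]\le t\|D\|_p^{p-1}.
\]
Then $\|A+D\|_p\le\omega_p(s,t)$.
\end{lemma}

\begin{lemma}\label{lem:iso}
Let $p>1$ and suppose that $z,Pz,w\in L^p(0,1)$, with $w$ non-decreasing. Then $\int_0^1\psi(Pz-w)(z-Pz)\ge0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:line}]
(a) For $p=1$ this is \eqref{eq:JMP}, so let $p>1$. Define $z,z'$ as in \eqref{eq:quantile} for the two pairs; that formula shows $Pz,Pz'\in L^p$. Put
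\[
a:=F_\mu^{-1}-F_{\mu'}^{-1},\qquad b:=F_\nu^{-1}-F_{\nu'}^{-1},\qquad D:=Pz-Pz'.
\]
The left-hand sides of \eqref{eq:I} and \eqref{eq:J} are $\|a-D\|_p$ and $\|b+D\|_p$. Apply Lemma \ref{lem:iso} to $(z,Pz')$ and to $(z',Pz)$ and add. Since $\psi$ is odd and $z-z'=a-b$, we get $\int\psi(D)(a-b-D)\ge0$. By H\"older's inequality,
\begin{align*}
\textstyle\int\psi(-D)(a-D)&\textstyle\le\int\psi(-D)\,b\le t\|D\|_p^{p-1},\\
\textstyle\int\psi(D)(b+D)&\textstyle\le\int\psi(D)\,a\le s\|D\|_p^{p-1}.
\end{align*}
Lemma \ref{lem:halfspace}, applied to $(a,-D)$ and to $(b,D)$, gives \eqref{eq:I} and \eqref{eq:J}.

(b) Identify $a\in\R^n$ with the step function equal to $a_i$ on the cell $(\frac{i-1}n,\frac in]$. Write $\bar a$ for its mean and $a^\pi$ for its rearrangement by a permutation $\pi$. Let $\varepsilon>0$. Averaging a function over the cells does not increase its $L^p$ norm and approximates it as $n\to\infty$. So by \eqref{eq:var} there are $n\ge2$ and $a\in\R^n$ with
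\[
\|a\|_p\le s\quad\text{and}\quad\|a-\bar a+t\|_p\ge\omega_p(s,t)-\varepsilon.
\]
Choose an increasing $x\in\R^n$ with $\bar x=0$, so steep that all $x-a^\pi$ are increasing. For $M>0$, define $\mu_\pi,\nu,\mu',\nu'$ by the respective quantile functions
\[
x-a^\pi+\bar a,\qquad Mx,\qquad x+\bar a,\qquad Mx+t.
\]
Each such quadruple satisfies \eqref{eq:st}. The measures $\mu_\pi$ and $\nu$ are centred and $\int_0^{i/n}x<0$ for $0<i<n$. We can therefore fix $M$ so large that $\mu_\pi\le_c\nu$ for every $\pi$.

The measure $\eta:=\mathcal R(\mu',\nu')$ has mean $t$. Let $w\in\R^n$ be the vector of cell averages of $F_\eta^{-1}-x$, so that $\bar w=t$. Then
\[
\W_p(\mu_\pi,\eta)\ge\|w+a^\pi-\bar a\|_p=\|w^{\pi^{-1}}+a-\bar a\|_p.
\]
The average of $w^{\pi^{-1}}$ over all $\pi$ is the constant $t$. By convexity of the norm,
\[
\max_\pi\W_p(\mu_\pi,\eta)\ge\|t+a-\bar a\|_p\ge\omega_p(s,t)-\varepsilon.
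\]

For $\mathcal S$, choose $a$ with the roles of $s$ and $t$ exchanged. Take $\mu=\delta_0$ and $\mu'=\delta_s$, and let $\nu_\pi,\nu'$ have quantile functions $x-a^\pi+\bar a$ and $x+\bar a$. Then $\mu\le_c\nu_\pi$, \eqref{eq:st} holds, and $\eta:=\mathcal S(\mu',\nu')$ has mean $s$. The same averaging gives $\max_\pi\W_p(\nu_\pi,\eta)\ge\omega_p(t,s)-\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ordered}]
By Strassen's theorem \cite{St} and gluing, there are $X,Y,X',Y',Z'$ with laws $\mu,\nu,\mu',\nu',\I_p(\mu',\nu')$ such that $\E[Y|X]=X$ and the couplings $(X,X')$, $(Y,Y')$, $(X',Z')$ are $\W_p$-optimal. As in \cite[Remark 2.8]{AJ} and \cite[Section 3]{KKN}, the random variables with law $\le_c\nu'$ form a convex set, and $Z'$ is its point nearest to $X'$ in $L^p$. This set contains $V:=\E[Y'|X]$, and $\|V-X\|_p\le t$. With $D:=Z'-X'$, the first-order condition reads $\E[\psi(D)\cdot(V-Z')]\ge0$. Hence
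\[
\E[\psi(D)\cdot(Z'-X)]\le\E[\psi(D)\cdot(V-X)]\le t\|D\|_p^{p-1},
\]
and Lemma \ref{lem:halfspace} applies with $A:=X'-X$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:omega}]
For $p=1$ the supremum is at most $2s+t$. This value is approached as $\alpha\to0$ by the variable equal to $-s/\alpha$ with probability $\alpha$ and to $0$ otherwise. For $p=2$ both sides equal $\sqrt{s^2+t^2}$. Let $p\notin\{1,2\}$.

\emph{Step 1: two-point laws.} If $X$ takes the values $x_1,x_2$ with probabilities $\alpha,1-\alpha$, then $X-\E X$ takes the values $(1-\alpha)\delta$ and $-\alpha\delta$, where $\delta:=x_1-x_2$. By H\"older's inequality and its equality case, $\delta$ ranges over $[-r_\alpha s,r_\alpha s]$ under the constraint $\|X\|_p\le s$. The objective is convex in $\delta$, and replacing $\alpha$ by $1-\alpha$ exchanges the two endpoints. So the supremum over laws with at most two atoms is \eqref{eq:omega}. The choice $\alpha=\frac12$, for which $r_\alpha=2$, shows that
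\begin{equation}\label{eq:ges}
\omega_p(s,t)\ge s.
\end{equation}

\emph{Step 2: general laws.} Let $X_0$ be non-constant, with mean $m_0$ and $a_0:=\E|X_0|^p\le s^p$, and put $c:=t-m_0$. We must show that $\|X_0+c\|_p\le\omega_p(s,t)$. By \eqref{eq:ges} we may assume $c\ne0$. The function
\[
H(m,a):=\sup\{\E|X+c|^p:\E X=m,\ \E|X|^p\le a\}
\]
is finite on the convex set $\{a\ge|m|^p\}$, and it is concave, as one sees by mixing laws. It has a supergradient $(\kappa,\lambda)$ at the interior point $(m_0,a_0)$. Since $H(x,|x|^p)\ge|x+c|^p$,
\[
h(x):=H(m_0,a_0)+\kappa(x-m_0)+\lambda(|x|^p-a_0)-|x+c|^p\ge0,\qquad x\in\R.
\]
This forces $\lambda\ge1$. If $\lambda=1$, then $h(x)=\kappa x-pc\,\psi(x)(1+o(1))$ as $|x|\to\infty$, which is unbounded below because $c\ne0$ and $p\ne2$. Hence $\lambda>1$.

The function $h$ is $C^1$, and $h''(x)=p(p-1)(\lambda|x|^{p-2}-|x+c|^{p-2})$ for $x\notin\{0,-c\}$. Let $\theta:=\lambda^{-1/|p-2|}<1$. Then $h$ is strictly concave on a bounded open interval, namely $\{|x|<\theta|x+c|\}$ if $p>2$ and $\{|x+c|<\theta|x|\}$ if $p<2$. It is strictly convex on each of the two remaining half-lines. Being non-negative, $h$ has at most two zeros.

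A maximizing sequence $(X_n)$ for $H(m_0,a_0)$ satisfies $\E h(X_n)\to0$. As $h(x)\sim(\lambda-1)|x|^p$ at infinity, $(|X_n|^p)$ is uniformly integrable. A subsequence thus converges in law to a maximizer $X$ with $h(X)=0$ almost surely. This $X$ takes at most two values and has mean $m_0$, so Step 1 gives $\|X_0+c\|_p\le\|X+c\|_p\le\omega_p(s,t)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:halfspace}]
Let $N$ be a centred isotropic Gaussian vector, independent of $(A,D)$ and scaled so that $\E|N\cdot x|^p=|x|^p$. Differentiation gives $\E[\psi(N\cdot x)\,N\cdot y]=\psi(x)\cdot y$. Replacing $(A,D)$ by $(N\cdot A,N\cdot D)$, we may assume $d=1$. By \eqref{eq:ges}, which also holds for $p=2$, we may assume $\|D\|_p>0$.

We claim that every $U$ with $\|U\|_p=1$ satisfies
\begin{equation}\label{eq:claim}
\|A+(t-\tau)U\|_p\le\omega_p(s,t),\qquad\text{where }\tau:=\E[\psi(U)A].
\end{equation}
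Approximating $U$ by normalizations of $U+\varepsilon\mathbf 1_{\{U=0\}}$, it suffices to treat $U\ne0$ almost surely. Under the probability with density $|U|^p$, the variable $X:=A/U$ has norm $\|A\|_p\le s$ and mean $\tau$, and $X-\tau+t$ has norm $\|A+(t-\tau)U\|_p$. So \eqref{eq:claim} follows from \eqref{eq:var}.

For $U:=D/\|D\|_p$, the hypothesis reads $\|D\|_p\le t-\tau$. Thus $A+D$ lies on the segment from $A$ to $A+(t-\tau)U$, and both endpoints have norm at most $\omega_p(s,t)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:iso}]
The function $\Phi:=G-\co(G)$ is non-negative, absolutely continuous, and vanishes at $0$ and $1$. Its derivative is $z-Pz$, which is zero almost everywhere on $\{\Phi=0\}$. On a component $(u,v)$ of $\{\Phi>0\}$, the hull $\co(G)$ is affine, so $\phi:=\psi(Pz-w)$ is non-increasing. For the truncations $\phi_n:=(-n)\vee\phi\wedge n$, integration by parts gives
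\[
\int_u^v\phi_n\,(z-Pz)=-\int_{(u,v)}\Phi\,d\phi_n\ge0.
\]
Since $\phi\,(z-Pz)\in L^1(0,1)$, we may let $n\to\infty$ and sum over the components.
\end{proof}

\section{Proof of Theorem \ref{thm:dim}}

The theorem splits into a stability statement and a regularity statement. We keep the notation $f,g,T$ of Section \ref{sec:pot}.

\begin{proposition}\label{prop:stab}
Suppose that $(\mu,\nu)\in\cP_2(\R^d)^2$ has a potential $f\colon\R^d\to\R$ with $L$-Lipschitz gradient. Then \eqref{eq:Id} and \eqref{eq:Jd} hold with $K=1+L$ for all $\mu',\nu'\in\cP_2(\R^d)$.
\end{proposition}

\begin{proposition}\label{prop:reg}
There is $L=L(d,k,\Lambda)$ such that, for $\mu,\nu\in\mathcal Q_{k,\Lambda}$, every potential of $(\mu,\nu)$ is finite and has an $L$-Lipschitz gradient on $\R^d$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
A potential exists by \cite{GJ}. By Proposition \ref{prop:reg}, it satisfies the hypothesis of Proposition \ref{prop:stab}.
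\end{proof}

Both propositions use the following optimality conditions. They are essentially contained in \cite{GJ,KR}; we include the short derivation from \eqref{eq:dual}.

\begin{lemma}\label{lem:opt}
Let $f$ be a potential of $(\mu,\nu)\in\cP_2(\R^d)^2$.
\begin{enumerate}
\item[(a)] We have $\I_2(\mu,\nu)=T_\#\mu$, and there is a coupling $(X,Y)$ of $\mu,\nu$ with
\[
\E[Y|X]=T(X),\qquad\E[f(Y)|X]=f(T(X)),\qquad\nabla g(X)\in\partial f(Y)\quad\text{a.s.}
\]
\item[(b)] Every minimizer $\eta=\J_2(\mu,\nu)$ satisfies $T_\#\eta=\nu$ and $\eta(g)=\mu(g)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:opt}]
(a) Let $(X,Z)$ be an optimal coupling of $\mu$ and $\I_2(\mu,\nu)$, and put $\xi:=X-Z$. By Strassen's theorem there is $Y\sim\nu$ with $\E[Y|X,Z]=Z$. By Jensen's inequality and \eqref{eq:dual},
\[
\E g(X)\le\E f(Z)+\tfrac12\|\xi\|_2^2\le\E f(Y)+\tfrac12\|\xi\|_2^2=\E g(X).
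\]
Hence $Z=T(X)$, $\xi=\nabla g(X)\in\partial f(Z)$ and $\E f(Z)=\E f(Y)$. The non-negative variable $f(Y)-f(Z)-\xi\cdot(Y-Z)$ has mean zero, so it vanishes. This gives the remaining assertions.

(b) If $\mu\le_c\eta\in\cP_2(\R^d)$ and $(V,\tilde Y)$ is a coupling of $\eta,\nu$, then
\[
\tfrac12\|V-\tilde Y\|_2^2\ge\eta(g)-\nu(f)\ge\mu(g)-\nu(f)=\tfrac12\|\xi\|_2^2.
\]
The pair $(Y+\xi,Y)$ attains this bound, and it is admissible because $\E[Y+\xi|X]=X$. For a minimizer $\eta$ and an optimal coupling, both inequalities are therefore equalities. The first gives $\tilde Y=T(V)$ and the second $\eta(g)=\mu(g)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
Put $s:=\W_2(\mu,\mu')$ and $t:=\W_2(\nu,\nu')$. Let $f'$ be a potential of $(\mu',\nu')$, with associated $g',T'$.

\emph{Step 1: the projection $\I_2$.} Build a Markov chain $(X',X,Y,Y')$ in which $(X,Y)$ is as in Lemma \ref{lem:opt}(a), and $(X,X')$ and $(Y,Y')$ are optimal couplings of $\mu,\mu'$ and of $\nu,\nu'$. Set $Z:=T(X)$, $Z':=T'(X')$, $\xi:=X-Z$ and $\xi':=X'-Z'$. We have $\xi=\nabla f(Z)=\nabla f(Y)$ and $\E f(Z)=\E f(Y)$, and the law of $Z'$ is $\le_c\nu'$. Hence
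\[
\E[\xi\cdot(Z'-Z)]\le\E[f(Z')-f(Z)]\le\E[f(Y')-f(Y)]\le\E[\xi\cdot(Y'-Y)]+\tfrac L2t^2.
\]
Next, $\xi'\in\partial f'(Z')$ gives $\E[\xi'\cdot(Y'-Z')]\le\E f'(Y')-\E f'(Z')=0$. Since $Z=\E[Y|X,X']$,
\[
\E[\xi'\cdot(Z-Z')]=\E[\xi'\cdot(Y-Z')]\le-\E[\xi'\cdot(Y'-Y)].
\]
With $D:=\xi-\xi'$, the sum of the two displays yields $\E[D\cdot(Z'-Z)]\le t\|D\|_2+\frac L2t^2$. As $X'-X=(Z'-Z)-D$,
\[
\|Z'-Z\|_2^2=s^2+2\E[D\cdot(Z'-Z)]-\|D\|_2^2\le s^2+(1+L)t^2,
\]
which proves \eqref{eq:Id}. It follows that $\|D\|_2\le2s+\sqrt K\,t$. By convexity of $g$ and $g'$,
\begin{equation}\label{eq:Gamma}
\Gamma:=\mu(g)-\mu'(g)+\mu'(g')-\mu(g')\le\E[D\cdot(X-X')]\le2s^2+\sqrt K\,st.
\end{equation}

\emph{Step 2: the projection $\J_2$.} Let $\eta,\eta'$ be minimizers for the two pairs. By Lemma \ref{lem:opt}(b) and gluing, there are $V\sim\eta$ and $V'\sim\eta'$ such that $B:=T'(V')-T(V)$ has $\|B\|_2=t$. Put $U:=V'-V$. The Legendre transforms satisfy $g^*=f^*+\frac12|\cdot|^2$, so $\nabla g$ is Lipschitz with constant $L/(1+L)=1-1/K$. Using Lemma \ref{lem:opt}(b), $\mu'\le_c\eta'$ and $\mu\le_c\eta$, we find
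\begin{align*}
\mu'(g)-\mu(g)&\le\eta'(g)-\eta(g)\le\E[\nabla g(V)\cdot U]+\tfrac12\big(1-\tfrac1K\big)\|U\|_2^2,\\
\mu(g')-\mu'(g')&\le\eta(g')-\eta'(g')\le-\E[\nabla g'(V')\cdot U]+\tfrac12\|U\|_2^2.
\end{align*}
Since $\nabla g(V)-\nabla g'(V')=B-U$, adding gives $\frac1{2K}\|U\|_2^2\le t\|U\|_2+\Gamma$. By \eqref{eq:Gamma},
\[
\|U\|_2\le Kt+\big(K^2t^2+2K^{3/2}st+4Ks^2\big)^{1/2}\le2Kt+2\sqrt K\,s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reg}]
The positive constants $c,C,M$ below depend only on $d,k,\Lambda$, and $|S|$ is the Lebesgue measure of a set $S$. The convex function $f$ is finite almost everywhere, hence everywhere. So it is continuous and almost everywhere differentiable. Let $(X,Y)$ be as in Lemma \ref{lem:opt}(a); then $\nabla f(Y)=\nabla g(X)$.

\emph{Step 1: linear growth.} The map $\nabla g$ is $1$-Lipschitz and $\E\nabla g(X)=\E X-\E Y$. Hence $|\nabla g(x)|\le C\langle x\rangle$, and
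\[
\nu(|\nabla f|\ge r)=\mu(|\nabla g|\ge r)\le Cr^{d-k},\qquad r>0.
\]
Let $0\ne\zeta\in\partial f(y_0)$ and $R:=\langle y_0\rangle$. The ball with centre $y_0+2R\zeta/|\zeta|$ and radius $R$ has $\nu$-measure at least $cR^{d-k}$. For almost every $y$ in this ball, monotonicity of $\partial f$ gives
\[
3R\,|\nabla f(y)|\ge\nabla f(y)\cdot(y-y_0)\ge\zeta\cdot(y-y_0)\ge R|\zeta|.
\]
So $cR^{d-k}\le C(|\zeta|/3)^{d-k}$, that is,
\begin{equation}\label{eq:growth}
|\zeta|\le M\langle y_0\rangle\qquad\text{for all }y_0\in\R^d,\ \zeta\in\partial f(y_0).
\end{equation}

\emph{Step 2: a test function.} Let $L\ge(64M)^2$. Suppose that some $\zeta_i\in\partial f(y_i)$, $i=0,1$, satisfy
\begin{equation}\label{eq:bad}
(\zeta_1-\zeta_0)\cdot(y_1-y_0)<h:=\sigma^2/L,\qquad\text{where }\sigma:=|\zeta_1-\zeta_0|.
\end{equation}
We will deduce that $L\le C$. Note that $\sigma>0$. By symmetry assume $|y_1|\le|y_0|$, and put $R:=\langle y_0\rangle$ and $e:=(\zeta_1-\zeta_0)/\sigma$. By \eqref{eq:growth}, $\sigma\le2MR$, so that $\sqrt{3h}\le R/16$.

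Let $\ell_i(y):=f(y_i)+\zeta_i\cdot(y-y_i)$ and $\varphi:=f-\frac12(\ell_0+\ell_1)$. The function $\varphi$ is convex and $\varphi\ge\frac12|\ell_1-\ell_0|\ge0$. Therefore
\begin{equation}\label{eq:wedge}
\sigma\,|e\cdot(z-y)|\le2\big(\varphi(y)+\varphi(z)\big),\qquad y,z\in\R^d.
\end{equation}
Moreover $\varphi(y_0)+\varphi(y_1)=\frac12(\zeta_1-\zeta_0)\cdot(y_1-y_0)$, so $\varphi(y_0)<h/2$. The compact convex set
\[
S:=\{y:|y-y_0|\le R/16,\ \varphi(y)\le h\}
\]
thus has $|S|>0$. Choose a unit vector $v$ with $v\cdot y_0=|y_0|$, and define
\[
\chi(y):=\Big(1+\frac{2\,v\cdot(y-y_0)}R-\frac{\varphi(y)}{12h}\Big)_+.
\]
This is the positive part of an affine function of $(y,f(y))$. By Lemma \ref{lem:opt}(a) and the conditional Jensen inequality,
\begin{equation}\label{eq:jensen}
\mu(\chi\circ T)\le\nu(\chi).
\end{equation}

\emph{Step 3: upper bound for $\nu(\chi)$.} If $\chi(y)>0$, then $v\cdot(y-y_0)>-R/2$. Hence $\langle y\rangle>R/2$ and $|y-y_0|\le|y|+R\le3\langle y\rangle$. For integers $j\ge0$ let
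\[
E_j:=\{y:\chi(y)>0,\ 2^j\le1+|y-y_0|/R<2^{j+1}\}.
\]
On $E_j$ we have $\langle y\rangle\ge2^jR/5$, $\chi\le2^{j+2}$ and $\varphi\le48\cdot2^jh$. Since $\varphi$ is convex and $\varphi(y_0)<h/2$, the homothety with centre $y_0$ and ratio $2^{-j}/96$ maps $E_j$ into $S$. Thus $|E_j|\le C2^{jd}|S|$, and
\begin{equation}\label{eq:upper}
\nu(\chi)\le CR^{-k}|S|\sum_{j\ge0}2^{j(d+1-k)}\le CR^{-k}|S|.
\end{equation}

\emph{Step 4: lower bound for $\mu(\chi\circ T)$.} Put $\bar\zeta:=\frac12(\zeta_0+\zeta_1)$ and
\[
\Sigma:=\{y+\bar\zeta+\theta e:y\in S,\ |\theta|\le\sigma/4\}.
\]
For $x=y+\bar\zeta+\theta e\in\Sigma$, the point $z:=T(x)$ minimizes $w\mapsto\varphi(w)+\frac12|w-y-\theta e|^2$. Comparing with $w=y$ and using \eqref{eq:wedge},
\[
\varphi(z)+\tfrac12|z-y|^2\le\varphi(y)+\theta\,e\cdot(z-y)\le\varphi(y)+\tfrac12\big(\varphi(y)+\varphi(z)\big).
\]
So $\varphi(z)+|z-y|^2\le3h$. In particular $|z-y_0|\le R/8$, and $\chi(z)\ge1-\frac14-\frac14=\frac12$.

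By \eqref{eq:wedge}, a line parallel to $e$ that meets $S$ does so in a segment of length at most $4h/\sigma$. The same line meets $\Sigma-\bar\zeta$ in a segment of length at least $\sigma/2$. By Fubini's theorem, $|\Sigma|\ge\frac{\sigma^2}{8h}|S|=\frac L8|S|$. Finally, $\langle x\rangle\le CR$ on $\Sigma$ by \eqref{eq:growth}. Hence
\begin{equation}\label{eq:lower}
\mu(\chi\circ T)\ge\tfrac12\mu(\Sigma)\ge cLR^{-k}|S|.
\end{equation}

Together, \eqref{eq:jensen}, \eqref{eq:upper} and \eqref{eq:lower} give $L\le C$. Now fix $L$ larger than this constant and than $(64M)^2$. Then \eqref{eq:bad} never occurs, so all $\zeta_i\in\partial f(y_i)$ satisfy
\[
|\zeta_1-\zeta_0|^2\le L\,(\zeta_1-\zeta_0)\cdot(y_1-y_0)\le L\,|\zeta_1-\zeta_0|\,|y_1-y_0|.
\]
Thus $\partial f$ is single-valued and $L$-Lipschitz.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACJ} A.~Alfonsi, J.~Corbetta and B.~Jourdain.
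Sampling of probability measures in the convex order by Wasserstein projection.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 56(3):1706--1729, 2020.

\bibitem{AJ} A.~Alfonsi and B.~Jourdain.
Wasserstein projections in the convex order: regularity and characterization in the quadratic Gaussian case.
arXiv:2506.23981, 2025.

\bibitem{DFN} S.~Di Marino, S.~Farinelli and E.~Naldi.
On the stability of proximal operators in Wasserstein spaces under different notions of convexity.
arXiv:2607.08209, 2026.

\bibitem{Fr} C.~Franchetti.
The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant.
\emph{Boll. Un. Mat. Ital. B (7)}, 4(4):803--821, 1990.

\bibitem{Gi} N.~Gigli.
On H\"older continuity-in-time of the optimal transport map towards measures along a curve.
\emph{Proc. Edinb. Math. Soc.}, 54(2):401--409, 2011.

\bibitem{GJ} N.~Gozlan and N.~Juillet.
On a mixture of Brenier and Strassen theorems.
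\emph{Proc. Lond. Math. Soc.}, 120(3):434--463, 2020.

\bibitem{JMP} B.~Jourdain, W.~Margheriti and G.~Pammer.
Lipschitz continuity of the Wasserstein projections in the convex order on the line.
arXiv:2208.10635, 2022.

\bibitem{KKN} J.~Kim, Y.-H.~Kim and A.~Natale.
Stability of Wasserstein projections in convex order via metric extrapolation.
arXiv:2507.19221, 2025.

\bibitem{KR} Y.-H.~Kim and Y.~L.~Ruan.
Backward and forward Wasserstein projections in stochastic order.
arXiv:2110.04822, 2021.

\bibitem{MBNW} T.~Manole, S.~Balakrishnan, J.~Niles-Weed and L.~Wasserman.
Plugin estimation of smooth optimal transport maps.
\emph{Ann. Statist.}, 52(3):966--998, 2024.

\bibitem{MRZ} R.~J.~McCann, C.~Rankin and K.~S.~Zhang.
$C^{1,1}$ regularity for principal-agent problems.
arXiv:2303.04937, 2023.

\bibitem{Mo} T.~F.~M\'ori.
Sharp inequalities between centered moments.
\emph{J. Inequal. Pure Appl. Math.}, 10(4), 2009.

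\bibitem{RWD} T.~Robertson, F.~T.~Wright and R.~L.~Dykstra.
\emph{Order Restricted Statistical Inference}. Wiley, 1988.

\bibitem{SS} M.~Shaked and J.~G.~Shanthikumar.
\emph{Stochastic Orders}. Springer, 2007.

\bibitem{ShSh} E.~Shargorodsky and T.~Sharia.
Sharp estimates for conditionally centred moments and for compact operators on $L^p$ spaces.
arXiv:2008.06925, 2020.

\bibitem{St} V.~Strassen.
The existence of probability measures with given marginals.
\emph{Ann. Math. Statist.}, 36:423--439, 1965.

\end{thebibliography}
\end{document}
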